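\documentclass[11pt,a4paper]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{defin}{Definition}
\newtheorem{exa}{Example}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\Proj}{\mathbb{CP}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\Rd}{\mathbf{R}_{\mathrm{del}}}
\newcommand{\Fd}{\mathbf{F}_{\mathrm{del}}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\inv}{^{-1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[Regulators That Are Unstable in Every Element]{Robust Regulation of MIMO Systems: Plants Whose Finite-Delay Regulators Are Unstable in Every Element}
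\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The internal model principle forces an unstable element into each column of a robustly regulating controller. For every $n\geq2$ we construct a stable $n\times n$ plant, a finite sum of pure delays, for which much more is forced. Robust regulation of $1$-periodic signals is possible, but every solution built from rational functions and finitely many delays has all its $n^2$ elements unstable. The period and the delays of the plant span a rational vector space of dimension $2n$, the least possible for square pure-delay plants. For such plants with dimension at most $\nu\geq2$, whenever the problem is solvable, the unstable elements can be confined to diagonal blocks of size $\min\{n,\lfloor\nu/2\rfloor\}$, and this size is optimal. The lower bounds need a restriction on the controller: over $H^\infty$, a solvable problem for a stable $n\times n$ plant always has a solution with only $n$ unstable elements.
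\end{abstract}

\maketitle

\section{Introduction}

Consider the feedback loop $e=y_r+y$, $u=Ce$, $y=Pu$ with $n$ outputs. The stable transfer functions form an integral domain $\R$. The plant $P$, the controller $C$ and the generator $\Theta$ of the references $y_r$ have their elements in the field of fractions $\F$. A stabilizing controller is robustly regulating if the error stays stable when $P$ is replaced by any other plant that $C$ stabilizes. This article asks how many elements of such a controller have to be unstable.

Robust regulation is characterized by the internal model principle of Francis and Wonham \cite{FW}, whose frequency domain form for rational plants is found in \cite{Vid}. Laakkonen \cite{L17,L20}, extending the scalar result of \cite{LQ}, proved it over every integral domain: for each element $\theta$ of $\Theta$ there must be stable $A$ and $B$ with
\begin{equation}\label{eq:imp}
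\theta I=A+BC.
\end{equation}
In \cite{L17} this is described as placing the instability of the generator in ``every element'' of $C$. Condition \eqref{eq:imp} alone says less, since $C=\theta I$ satisfies it, and \cite[Example 4.7]{L20} interprets it through the Smith--McMillan form. However, $C$ must also stabilize $P$. It is therefore natural to ask whether a plant that is itself stable can make the description in \cite{L17} true.

The related results known to us do not answer this. The lower bounds of \cite{LP} concern the size of the internal model, and bounds on its rank cannot force more than $n$ unstable elements. Davison \cite{Dav} characterized the existence of decentralized robust regulators for finite-dimensional plants by fixed modes. Quadrat \cite{Qua} used the stable rank of $\R$ to confine the unstable part of a stabilizing controller, and the same invariant appears in one of our upper bounds.

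The main result, Theorem \ref{thm:main}, gives a positive answer in the setting of repetitive control \cite{HYON}, for controllers made of rational functions and finitely many arbitrary delays. For each $n\geq2$ there is a stable $n\times n$ plant which has robust regulators of this kind, but none with a single element in $H^\infty$. In particular, every error must be fed back to every input. Corollary \ref{cor:nd} gives multidimensional examples, including non-square ones. Theorem \ref{thm:blocks} determines how many independent delays a square pure-delay plant needs for this to happen. Theorems \ref{thm:sr} and \ref{thm:literal} show that, for stable square plants, the controller class cannot be enlarged to all fractions over $H^\infty$, and that ``is unstable'' cannot be strengthened to ``contains the internal model''.

The plant is made from a homotopically nontrivial map of a torus into $GL_n(\C)$. Brudnyi, Rodman and Spitkovsky \cite{BRS} used such maps to obstruct the factorization of almost periodic matrices, and Mortini and Rupp \cite{MR} related independent frequencies to stable ranks. The additional difficulty here is that the controller may have arbitrary unstable poles besides those of the generator. It is overcome with Stokes' theorem on a singular analytic set.

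\section{Notation, Preliminary Results and the Problem Formulation}

A matrix over $\F$ is \emph{stable} if its elements lie in $\R$. The generator $\Theta$ has $n$ rows and is always assumed to be unstable. We write $\e_j$ for the coordinate vectors, $\|\cdot\|$ for the Euclidean operator norm, $\T=\mathbb R/2\pi\Z$, and $\Sph^{2n-1}$ for the unit sphere of $\C^n$. The ring of bounded holomorphic functions on $\C_+=\{\re s>0\}$ is $H^\infty$.

All nominal plants $P\in\R^{n\times m}$ are stable. For $C=(c_{ij})\in\F^{m\times n}$ with $\det(I-PC)\neq0$, put
\[
S=(I-PC)\inv,\qquad Q=CS.
\]
Then
\begin{equation}\label{eq:SQ}
S=I+PQ,\qquad c_{ij}\det S=(Q\adj S)_{ij}.
\end{equation}
The closed loop consists of $S$, $SP$, $Q$ and $I+QP$, so $C$ stabilizes $P$ exactly when $Q$ is stable. Conversely, any stable $Q$ with $\det(I+PQ)\neq0$ arises from the controller $C=Q(I+PQ)\inv$.

\begin{defin}
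A controller $C$ is a \emph{robust regulator} of $P$ if it stabilizes $P$ and $(I-P'C)\inv\Theta$ is stable for every plant $P'$ over $\F$ that $C$ stabilizes.
\end{defin}

The disturbance rejection required in \cite{L17} then holds automatically \cite[Remark 4.2]{L20}. For stable plants the internal model principle reads as follows.

\begin{theorem}[{\cite[Theorem 3.1]{L17}, \cite[Theorems 4.1 and 4.4]{L20}}]\label{thm:imp}
Let $C$ stabilize the stable plant $P$. The following are equivalent: $C$ is a robust regulator; \eqref{eq:imp} has a stable solution for every element $\theta$ of $\Theta$; $\theta S$ is stable for every element $\theta$ of $\Theta$.
\end{theorem}

Applying \eqref{eq:imp} to $\e_j$ with an unstable $\theta$ shows that each column of a robust regulator has an unstable element. The next lemma is a form of the solvability condition in \cite[Theorem 6.1]{L20}.

\begin{lemma}\label{lem:adm}
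A stable square plant $P$ has a robust regulator if and only if there is a nonzero $d\in\R$ such that $d\Theta$ is stable and $1-d\in(\det P)\R$.
\end{lemma}

Such a $d$ is called \emph{admissible}. Writing $1-d=q\det P$ and $K=q\adj P$, we obtain a stable matrix with
\begin{equation}\label{eq:K}
PK=KP=(1-d)I.
\end{equation}

\begin{proof}
If $d$ is admissible, then $C=-d\inv K$ gives $S=dI$ and $Q=-K$, so it is a robust regulator. Conversely, for a robust regulator the elements of $S$ lie in the nonzero ideal $J=\{a\in\R\mid a\Theta\text{ is stable}\}$. Hence $d=1-\det(I-S)\in J$, and $1-d=\det(-PQ)$. If this $d$ is zero, then $\det P$ is a unit and every nonzero element of $J$ is admissible.
\end{proof}

\begin{defin}
\begin{enumerate}
\item The field of \emph{finite-delay} transfer functions $\Fd$ is generated over $\C$ by $s$ and all $e^{-hs}$ with $h\geq0$. It is the field of fractions of $\Rd=\Fd\cap H^\infty$.
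\item A \emph{delay plant} is a square matrix $P(s)=\sum_hP_he^{-hs}$, where the sum is finite, $h\geq0$, and the $P_h$ are constant. Its \emph{delay rank} is the dimension of the $\mathbb Q$-span of $1$ and its delays $h$.
\item The \emph{block size} of a square controller is the least $r\geq1$ such that, after some permutation of the rows and some permutation of the columns, all unstable elements lie in disjoint square diagonal blocks of size at most $r$.
\end{enumerate}
\end{defin}

Unless another ring is named, delay plants are considered over $\Rd$, with
\[
\Theta=d_0\inv\e_1,\qquad d_0(s)=1-e^{-s}.
\]
This is the usual generator of $1$-periodic references, acting in the first channel. By Theorem \ref{thm:imp}, a stabilizing controller is a robust regulator exactly when $d_0\inv S$ is stable. The delays of the controller need not be related to those of the plant.

The following lemma uses the familiar low-gain idea, see for example \cite{HP}.

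\begin{lemma}\label{lem:low}
\begin{enumerate}
\item If $p$ is a scalar delay plant and $\inf_{l\in\Z}|p(2\pi\ii l)|>0$, then $d_0+p\Rd$ contains a unit of $\Rd$.
\item A delay plant $P$ has a robust regulator if and only if
\begin{equation}\label{eq:solv}
\inf_{l\in\Z}|\det P(2\pi\ii l)|>0.
\end{equation}
In this case some unit multiple of $d_0$ is admissible.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $p=\sum p_he^{-hs}$, take an integer $L$ exceeding its delays, and set $g=p\sum\overline{p_h}e^{-(L-h)s}$. Then $g(2\pi\ii l)=|p(2\pi\ii l)|^2$, and $g$ and $g'$ are bounded on $\C_+$. So $\re g$ has a positive lower bound at the points of $\C_+$ within some fixed distance of $2\pi\ii\Z$. At the other points $|d_0|$ has a positive lower bound. Since $\re d_0\geq0$, the function $u=d_0+\eps g$ is bounded away from zero for small $\eps>0$. This proves the first item.

If \eqref{eq:solv} holds, take $p=\det P$. Then $d=d_0/u$ is admissible, since $1-d=\eps g/u$. Conversely, a robust regulator has $PQ=S-I\to-I$ as $s\to2\pi\ii l$ in $\C_+$. Hence $|\det P(2\pi\ii l)|\geq1/\|\det Q\|_\infty$.
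\end{proof}

\begin{problem}
Suppose that a stable plant has a robust regulator. Can one be chosen with some of its elements stable, and how small can its block size be made?
\end{problem}

\section{Instability of Every Element}\label{sec:main}

The main result is the following theorem. For a scalar loop one has $|S|\geq1/(1+|P||C|)$. The theorem says that a multivariable plant can impose this bound on each element of the controller separately, whatever the other elements are.

\begin{theorem}\label{thm:main}
For every $n\geq2$ there is an $n\times n$ delay plant $P_n$, with real coefficients and delay rank at most $2n$, which has the following properties over $\Rd$.
\begin{enumerate}
\item The plant $P_n$ has a robust regulator.
\item If $C\in\Fd^{n\times n}$ stabilizes $P_n$ and one of its elements $c_{ij}$ belongs to $H^\infty$, then
\begin{equation}\label{eq:main}
\liminf_{a\downarrow0}\ \sup_{l\in\Z}\|S(a+2\pi\ii l)\|\geq\frac1{1+\|P_n\|_\infty\|c_{ij}\|_\infty}.
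\end{equation}
\item No element of a robust regulator $C\in\Fd^{n\times n}$ of $P_n$ belongs to $H^\infty$.
\end{enumerate}
\end{theorem}

The plant is constructed first. Let $X=\T^{2n-1}$. For a continuous $G:X\to GL_n(\C)$, let $\deg G$ be the degree of the map $G\e_i/|G\e_i|:X\to\Sph^{2n-1}$. It is a homotopy invariant, and it does not depend on $i$ because the sphere is connected.

There is a $G$ with $\deg G\neq0$. Indeed, in the exact sequence
\[
\pi_{2n-1}(U(n))\to\pi_{2n-1}(\Sph^{2n-1})\to\pi_{2n-2}(U(n-1))
\]
the last group is finite \cite{Bott}. So some map $\Sph^{2n-1}\to U(n)$ has a column of nonzero degree, and we compose it with a map $X\to\Sph^{2n-1}$ of degree one. By uniform approximation, $G$ can be taken to be a trigonometric polynomial
\[
G(x)=\sum_\alpha(G'_\alpha+\ii G''_\alpha)e^{\ii\alpha\cdot x},
\]
where $\alpha$ runs over a finite subset of $\Z^{2n-1}$ and $G'_\alpha,G''_\alpha$ are real matrices. Choose a real vector $h=(h_1,\ldots,h_{2n-1})$ such that $1,h_1,\ldots,h_{2n-1}$ are rationally independent, and an integer $L>\max|\alpha\cdot h|$. With $\zeta=e^{-s/4}$, define
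\begin{equation}\label{eq:plant}
P_n(s)=e^{-Ls}\left(\frac{1+\zeta^2}2I+\frac{1-\zeta^2}2\sum_\alpha(G'_\alpha+\zeta G''_\alpha)e^{-(\alpha\cdot h)s}\right).
\end{equation}
Its coefficients are real, its delays are positive, and its delay rank is at most $2n$.

\begin{exa}
For $n=2$ one may use the standard map
\[
G=\begin{bmatrix}g_1&-\overline{g_2}\\ g_2&\overline{g_1}\end{bmatrix},\qquad
\begin{aligned}
g_1&=\cos x_1+\cos x_2+\cos x_3-2+\ii\sin x_3,\\
g_2&=\sin x_1+\ii\sin x_2.
\end{aligned}
\]
The first column is a real multiple of $\e_1$ only for $x\in\{0,\pi\}^3$, where $g_1\in\{1,-1,-3,-5\}$. Thus $G$ is invertible. The only preimage of $\e_1$ under the normalized column is the regular point $x=0$, so $\deg G=\pm1$. One can take $h=(\sqrt2,\sqrt3,\sqrt5)$ and $L=3$.
\end{exa}

Two lemmas are needed for Theorem \ref{thm:main}. Lemma \ref{lem:key} proves the inequality for loops that depend analytically on a point of $X$. Lemma \ref{lem:limit} shows that the high-frequency limits of a finite-delay loop form such a family.

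\begin{lemma}\label{lem:key}
Let $P,Q:X\times(0,\infty)\to\C^{n\times n}$ and $\gamma:X\times(0,\infty)\to\C$ be real-analytic. Put $S=I+PQ$, and assume that $\gamma\det S=(Q\adj S)_{ij}$ for some $i,j$. Let $0<a<b$ be such that
\begin{enumerate}
\item $H=P(\cdot,a)$ is invertible on $X$ and $\deg H\neq0$,
\item $\|PQ\|<1$ on $X\times\{b\}$.
\end{enumerate}
Then $\|S\|(1+|\gamma|\|P\|)\geq1$ at some point of $X\times\{a\}$.
\end{lemma}

\begin{proof}
Assume the contrary, and choose $\eps>0$ such that
\begin{equation}\label{eq:contra}
\|S\|\bigl(1+(|\gamma|+\eps)\|P\|\bigr)<1\quad\text{on }X\times\{a\}.
\end{equation}
For small $\delta>0$, the functions and the identities between them extend holomorphically to the connected $2n$-dimensional complex manifold
\[
\Omega=\{z=(x+\ii y,t+\ii\tau)\mid x\in X,\ a-\delta<t<b+\delta,\ |(y,\tau)|<\delta\}.
\]

\emph{Step 1: an analytic set.} Let $\Gamma$ be the closure in $\Omega\times\Proj^{n-1}$ of the graph
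\[
\{(z,[S(z)\inv\e_j])\mid\det S(z)\neq0\}.
\]
The graph is nonempty by the second assumption. It is the difference of the analytic sets $\{(z,[w])\mid S(z)w\in\C\e_j\}$ and $\{\det S=0\}$. Hence $\Gamma$ is a union of irreducible components of the first set \cite{Chi}, and it is analytic of pure dimension $2n$. Define
\[
\rho=(Sw)_j,\qquad v=Qw+(\eps-\gamma)\rho\,\e_i.
\]
Both are linear in $w$. On the graph, and by continuity on $\Gamma$, we have $Sw=\rho\e_j$ and $(Qw)_i=\gamma\rho$. Consequently
\begin{equation}\label{eq:v}
v_i=\eps\rho,\qquad w+Pv=\rho\bigl(\e_j+(\eps-\gamma)P\e_i\bigr)\qquad\text{on }\Gamma.
\end{equation}
If $v=0$, these equations give $\rho=0$ and then $w=0$. Thus $v\neq0$ on $\Gamma$.

\emph{Step 2: a closed form.} Let $M$ be the quotient of $\Sph^{2n-1}\times\Sph^{2n-1}$ by simultaneous multiplication with scalars of modulus one. It is a compact oriented manifold. The diagonal is a copy of $\Proj^{n-1}$ of codimension $2n-1$, and it meets the sphere $\Sigma=\{[\e_j,\xi]\mid\xi\in\Sph^{2n-1}\}$ transversally in one point. Its Poincar\'e dual can be supported in any neighbourhood of it \cite[\S6]{BT}. So there is a closed $(2n-1)$-form $\eta$ on $M$ with
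\[
\operatorname{supp}\eta\subset\{[\xi,\xi']\mid\re\langle\xi,\xi'\rangle>0\},\qquad\int_\Sigma\eta=1.
\]
The map
\[
\Phi(z,[w])=\left[\frac w{|w|},\frac{H(x)v}{|H(x)v|}\right]\in M
\]
is well defined and smooth on the open set $\{v\neq0\}$, which contains $\Gamma$.

\emph{Step 3: the two ends.} At the points of $\Gamma$ above $X\times\{a\}$, equations \eqref{eq:contra} and \eqref{eq:v} and the bound $|\rho|\leq\|S\||w|$ give $|w+Hv|<|w|$. Hence $\re\langle w,Hv\rangle<0$. The projection $\Gamma\to\Omega$ is proper, so this persists above a neighbourhood of $X\times\{a\}$. After decreasing $\delta$, the form $\Phi^*\eta$ vanishes on the part of $\Gamma$ where $|t-a|<\delta$.

Near $X\times\{b\}$ the matrix $S$ is invertible, and $\Gamma$ is the graph of $w=S\inv\e_j$, for which $\rho=1$. On $X\times\{b\}$, the vectors $(I+\sigma PQ)\inv\e_j$, $0\leq\sigma\leq1$, join $\e_j$ to $w$ without vanishing. Since $v_i=\eps$, the segment from $v$ to $\eps\e_i$ also avoids zero. On this torus $\Phi$ is therefore homotopic to
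\[
x\mapsto[\e_j,H(x)\e_i/|H(x)\e_i|]\in\Sigma,
\]
and the integral of $\Phi^*\eta$ equals $\deg H$. After decreasing $\delta$, the same holds on each torus obtained by fixing $(y,t,\tau)$ with $|t-b|<\delta$.

\emph{Step 4: Stokes' theorem.} Let $\chi(t)$ be smooth, compactly supported in $(a-\delta,b+\delta)$, and equal to one on $[a,b]$. Let $\mu$ be a smooth compactly supported $2n$-form on the ball $|(y,\tau)|<\delta$ with integral one. The support of the $(4n-1)$-form
\[
\psi=\chi(t)\,\Phi^*\eta\wedge\mu
\]
meets $\Gamma$ in a compact set. A cutoff makes $\psi$ compactly supported without changing it near $\Gamma$. By Lelong's theorem (\cite{Lel}, \cite[Chapter 0, \S2]{GH}), the differential of a smooth compactly supported form has integral zero over a pure-dimensional analytic set. Thus Step 3 and Fubini's theorem give
\[
0=\int_\Gamma\dd\psi=\int_\Gamma\chi'(t)\,\dd t\wedge\Phi^*\eta\wedge\mu=\pm\deg H\int_b^{b+\delta}\chi'(t)\,\dd t=\mp\deg H.
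\]
This contradicts the first assumption.
\end{proof}

\begin{lemma}\label{lem:limit}
Let $\lambda\in\mathbb R^N$ have rationally independent components. Let $f\in H^\infty$ be a rational function of $s,e^{-\lambda_1s},\ldots,e^{-\lambda_Ns}$. There is a real-analytic function $\hat f$ on $\T^N\times\C_+$ such that
\[
f(s+\ii\omega_k)\to\hat f(\phi,s)\qquad(s\in\C_+)
\]
whenever $\omega_k\to\infty$ and $-\omega_k\lambda\to\phi$ in $\T^N$.
\end{lemma}

\begin{proof}
By Kronecker's theorem such sequences exist for every $\phi$. Assume $f\neq0$, and write it as a quotient of polynomials in $s,z_1,\ldots,z_N$, where $z_l=e^{-\lambda_ls}$. Let $s^\alpha p(z)$ and $s^\beta q(z)$ be the leading terms in $s$ of the numerator and the denominator. Regard $p$ and $q$ as entire functions of $(\phi,s)$ by substituting $z_l=e^{\ii\phi_l-\lambda_ls}$. Distinct monomials give distinct exponents, so neither $p(\phi,\cdot)$ nor $q(\phi,\cdot)$ vanishes identically for any $\phi$. Away from the zeros of $q(\phi,\cdot)$,
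\[
(\ii\omega_k)^{\beta-\alpha}f(s+\ii\omega_k)\to p(\phi,s)/q(\phi,s).
\]
Since $f$ is bounded, $\alpha\leq\beta$. If $\alpha<\beta$, Vitali's theorem gives the claim with $\hat f=0$.

If $\alpha=\beta$, then $|p|\leq\|f\|_\infty|q|$ on $\T^N\times\C_+$. Suppose that $\phi_0$ is real and that $q(\phi_0,\cdot)$ has a zero of order $\ell$ at $s_0\in\C_+$. Weierstrass division near $(\phi_0,s_0)$ gives $p=gq+p_1$. Here $g$ is holomorphic, and $p_1$ is a polynomial in $s$ of degree less than $\ell$ with coefficients holomorphic in $\phi$.

For real $\phi$ near $\phi_0$, the function $q(\phi,\cdot)$ has $\ell$ zeros near $s_0$, counted with multiplicity. By the inequality, $p(\phi,\cdot)$ vanishes at them to at least the same orders, and hence so does $p_1(\phi,\cdot)$. Thus $p_1=0$ for real $\phi$, and therefore identically. This shows that $p/q$ extends holomorphically across every point of $\T^N\times\C_+$. Take $\hat f=p/q$. Vitali's theorem gives convergence at the remaining points.
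\end{proof}

The lemma is applied as follows. Take finitely many elements of $\Rd$, including those of $P_n$. Extend $1,h_1,\ldots,h_{2n-1}$ to a rationally independent list $1,h_1,\ldots,h_N$, and choose a positive multiple $\kappa$ of $4$, so that all the delays involved are integer combinations of the components of $\lambda=(1,h_1,\ldots,h_N)/\kappa$. For $x\in X$ and $t>0$, write $\hat f(x,t)$ for the limit at $\phi=(2\pi/\kappa,x,0)$ and $s=t$.

By Kronecker's theorem, this $\phi$ is reached along frequencies $\omega=2\pi(\kappa l-1)$ with integers $l\to\infty$. So $f\mapsto\hat f$ preserves sums and products, and for matrices
\begin{equation}\label{eq:hatbound}
\|\hat F(x,t)\|\leq\sup_{l\in\Z}\|F(t+2\pi\ii l)\|.
\end{equation}
The functions $e^{-s}$, $\zeta$ and $e^{-h_js}$ have the limits $e^{-t}$, $\ii e^{-t/4}$ and $e^{\ii\kappa x_j-h_jt}$. By \eqref{eq:plant}, uniformly in $x$,
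\begin{equation}\label{eq:ends}
\lim_{t\downarrow0}\hat P_n(x,t)=G(\kappa x),\qquad\lim_{t\to\infty}\hat P_n(x,t)=0.
\end{equation}
The map $x\mapsto G(\kappa x)$ has degree $\kappa^{2n-1}\deg G\neq0$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
At $s=2\pi\ii l$ one has $\zeta\in\{\pm1,\pm\ii\}$. Hence $P_n(s)$ is $I$, $G(x)$ or $\overline{G(-x)}$, where $x=-2\pi lh$. Thus \eqref{eq:solv} holds, and Lemma \ref{lem:low} gives the first item.

For the second item, apply the limit construction to $P_n$, $Q$, $S$ and $c_{ij}\in\Rd$. The identities \eqref{eq:SQ} are preserved and $\hat Q$ is bounded. By \eqref{eq:ends}, the functions $\hat P_n$, $\hat Q$ and $\gamma=\hat c_{ij}$ satisfy the assumptions of Lemma \ref{lem:key} for all small $a$ and large $b$. That lemma and \eqref{eq:hatbound} give \eqref{eq:main}.

Finally, a robust regulator satisfies $\|S(a+2\pi\ii l)\|\leq(1-e^{-a})\|d_0\inv S\|_\infty$. The left side of \eqref{eq:main} is then zero, so no $c_{ij}$ belongs to $H^\infty$.
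\end{proof}

Robustness is essential in the third item. With an admissible $d$ and $K$ as in \eqref{eq:K}, the controller $-d\inv K\e_1\e_1^T$ gives $Q=-K\e_1\e_1^T$ and $S=\diag(d,1,\ldots,1)$. It stabilizes and regulates the nominal plant with only one nonzero column.

For multidimensional systems Lemma \ref{lem:key} applies directly, and no restriction on the controller is needed.

\begin{corollary}\label{cor:nd}
Let $m\geq n\geq2$. Let $\R$ be a ring of bounded holomorphic functions on the open unit polydisc in $nm$ variables $z_{kl}$ that contains the real polynomials. Put
\[
P=(z_{kl})\in\R^{n\times m},\qquad d=1-\det(PP^T),\qquad\Theta=d\inv\e_1.
\]
Then $P$ has a robust regulator, and all $nm$ elements of every robust regulator are unstable.
\end{corollary}

\begin{proof}
The stable matrix $Q=-P^T\adj(PP^T)$ gives $S=dI$, so a robust regulator exists. Suppose that some robust regulator has a stable element $c_{ij}$. Apply the Gram--Schmidt process to $G$ and divide the last column by the resulting determinant. This gives a real-analytic $U:X\to SU(n)$ with $\deg U=\deg G$.

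Substitute $e^{-t}U(x)$ for $n$ columns of $(z_{kl})$, including the $i$th, and zero for the others. Then \eqref{eq:SQ} holds for these columns of $P$ and the corresponding rows of $Q$. Lemma \ref{lem:key} applies for every $a>0$ and all large $b$. But $d$ becomes $1-e^{-2nt}$, so $S\to0$ uniformly as $t\downarrow0$, while $P$ and $c_{ij}$ stay bounded. This contradicts the lemma.
\end{proof}

\section{Sharpness of the Main Result}

The next theorem gives the exact worst-case block size for every size and delay rank.

\begin{theorem}\label{thm:blocks}
Let $n,\nu\geq1$ and $r=\min\{n,\max\{1,\lfloor\nu/2\rfloor\}\}$. Consider, over $\Rd$, the $n\times n$ delay plants of delay rank at most $\nu$ that satisfy \eqref{eq:solv}.
\begin{enumerate}
\item Each of them has a robust regulator whose unstable elements lie in the leading $r\times r$ block or on the diagonal.
\item For one of them, every robust regulator has block size at least $r$.
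\end{enumerate}
For $n\geq2$, some plant in this class forces every element of its robust regulators to be unstable if and only if $\nu\geq2n$.
\end{theorem}

The first item rests on the following lemma, which is valid over any integral domain. An \emph{elementary matrix} is one of the form $I+a\e_k\e_l^T$ with $k\neq l$.

\begin{lemma}\label{lem:lift}
Let $d$ be admissible for $P\in\R^{n\times n}$, and let $1\leq r\leq n$. Let $A\to\R/d\R$ be a homomorphism of commutative unital rings that maps some matrix in $GL_n(A)$ to $P$ modulo $d$. Assume that, for $r<k\leq n$, the last column of every matrix in $GL_k(A)$ can be carried to a unit multiple of $\e_k$ by a product of elementary matrices. Then $P$ has a robust regulator whose unstable elements lie in the leading $r\times r$ block or on the diagonal.
\end{lemma}

\begin{proof}
Once the last column of a matrix in $GL_k(A)$ is a unit multiple of $\e_k$, its leading block of size $k-1$ is invertible. Elementary row operations then clear the rest of the last row. Repeating this for $k=n,\ldots,r+1$ and passing to $\R/d\R$ gives
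\[
P\equiv EB\pmod d,\qquad E=\prod_p(I+a_p\e_{k_p}\e_{l_p}^T),
\]
where $a_p\in\R$ and $B$ is diagonal outside its leading $r\times r$ block. Define
\[
U=\prod_p\bigl(I+(1-d)a_p\e_{k_p}\e_{l_p}^T\bigr)=I+(1-d)V.
\]
Here $V$ is stable, $\det U=1$, and $I+V\equiv U\equiv E$ modulo $d$. Set $N=-K(I+V)$ and $C=d\inv N$. By \eqref{eq:K}, $dI-PN=U$. Hence $S=dU\inv$ and $Q=NU\inv$, and $C$ is a robust regulator. Modulo $d$ we have $N\equiv-P\inv E\equiv-B\inv$. So the elements of $N$ outside the stated positions are divisible by $d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:blocks}]
\emph{The first item.} Let $\Lambda$ be the additive group generated by $1$ and the delays of $P$. The character group $Y$ of $\Lambda/\Z$ is a finite union of tori of dimension at most $\nu-1$. The characters $y_l(h)=e^{-2\pi\ii lh}$, $l\in\Z$, form a subgroup that separates the points of $\Lambda/\Z$, so they are dense in $Y$.

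For a finite sum $p=\sum p_he^{-hs}$ with $0\leq h\in\Lambda$, put $\tilde p(y)=\sum p_hy(h)$. Then $\tilde p(y_l)=p(2\pi\ii l)$. The homomorphism $p\mapsto\tilde p$ is onto the trigonometric polynomials on $Y$, and its kernel consists of multiples of $d_0$. Let $A$ be the ring of quotients $\tilde p/\tilde q$ where $\tilde q$ has no zeros on $Y$. By Lemma \ref{lem:low}, such a $q$ is invertible modulo $d_0$. So $\tilde p\mapsto p$ defines a homomorphism $A\to\Rd/d_0\Rd$. The ring $A$ is closed under conjugation, and its elements without zeros are units. By \eqref{eq:solv} and density, $\tilde P\in GL_n(A)$. Also $d_0\Rd=d\Rd$ for an admissible $d$.

It remains to check the column condition of Lemma \ref{lem:lift}. The argument is the usual one for the connected stable rank, see \cite{Nica}. Let $r<k\leq n$, and let $v\in A^k$ have no zeros. Since $\dim Y<2k-1$, the smooth map $v/|v|$ misses a point $-w\in\Sph^{2k-1}$. The segment from $v$ to the constant vector $w$ then consists of vectors without zeros. Continue it by nonzero constant vectors to $\e_k$. A fine subdivision of this path gives $v_0=\e_k,v_1,\ldots,v_N=v$ in $A^k$ such that the matrices
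\[
T_l=I+\frac{(v_l-v_{l-1})v_{l-1}^*}{v_{l-1}^*v_{l-1}}\in A^{k\times k}
\]
satisfy $T_lv_{l-1}=v_l$ and $\|T_l-I\|<1$ on $Y$. The leading principal minors of $T_l$ are therefore units. By Gaussian elimination, $T_l$ is a product of elementary matrices and an invertible diagonal matrix. Conjugation by a diagonal matrix preserves elementary matrices. Hence $v=ED\e_k$, with $E$ a product of elementary matrices and $D$ invertible and diagonal, as required.

\emph{The second item.} The case $r=1$ is trivial. For $r\geq2$ take $P=\diag(P_r,e^{-s}I_{n-r})$. It satisfies \eqref{eq:solv} and has delay rank at most $2r\leq\nu$. Suppose that a robust regulator has block size less than $r$. After permuting the inputs and the outputs, $C=C_0+C_1$, where $C_0$ is stable and $C_1$ is block diagonal with blocks of sizes $n_l<r$. Let $\Pi_l$ be the coordinate projections onto the blocks. They commute with $C_1$, so
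\[
E_l:=S\inv\Pi_lS=(I-PC_0)\Pi_lS-P\Pi_l(Q-C_0S)
\]
is stable. The $E_l$ are mutually annihilating idempotents with sum $I$ and traces $n_l$.

Apply the limit construction of Section \ref{sec:main} with $X=\T^{2r-1}$. The matrices $\hat E_l(x,t)$ satisfy the same identities, so they define a continuous map into $GL_n(\C)/\prod_lGL_{n_l}(\C)$. As $t\to\infty$, we have $\hat P\to0$, $\hat S\to I$ and $\hat E_l\to\Pi_l$. As $t\downarrow0$, we have $\hat S\to0$ and $\hat P\to H$, where $H(x)$ is $\diag(G(\kappa x),I)$ up to constant permutation factors. Hence $\hat Q\to-H\inv$ and $\hat E_l\to H\Pi_lH\inv$. All these limits are uniform in $x$. By homotopy lifting, $H$ is homotopic to a map into $\prod_lGL_{n_l}(\C)$.

We use the standard generator $\xi\in H^{2r-1}(GL_n(\C);\Z)$ \cite{Bor}. It is primitive, so $(H_1H_2)^*\xi=H_1^*\xi+H_2^*\xi$ for pointwise products of maps. Its restriction to $GL_r(\C)$ is the pullback of the generator of $H^{2r-1}(\Sph^{2r-1};\Z)$ under a normalized column. Thus $H^*\xi\neq0$, because $G(\kappa\,\cdot)$ has nonzero degree. On the other hand, a map into $\prod_lGL_{n_l}(\C)$ is a product of constant conjugates of maps into $GL_{r-1}(\C)\subset GL_r(\C)$. These have a constant column and pull $\xi$ back to zero. This is a contradiction.

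The last statement follows from the first item and Theorem \ref{thm:main}.
\end{proof}

Lemma \ref{lem:lift} also shows which rings are ruled out as a setting for Theorem \ref{thm:main}. A commutative ring has \emph{stable rank at most $r$} if, whenever $k>r$ and $a_1,\ldots,a_k$ generate the unit ideal, so do $a_1+b_1a_k,\ldots,a_{k-1}+b_{k-1}a_k$ for suitable $b_l$ \cite{Vas}.

\begin{theorem}\label{thm:sr}
Let $d$ be admissible for $P\in\R^{n\times n}$, and let $\R/d\R$ have stable rank at most $r$, where $1\leq r\leq n$. Then some robust regulator has at most $n+r(r-1)$ unstable elements. If $\R$ is $H^\infty$ or the ring of proper stable rational functions, then for every stable $n\times n$ plant with a robust regulator, the least number of unstable elements is exactly $n$.
\end{theorem}

\begin{proof}
Take $A=\R/d\R$, over which $P$ is invertible by \eqref{eq:K}. Consider a column of a matrix in $GL_k(A)$ with $k>r$. Elementary operations first make its leading $k-1$ entries generate $A$, then make the last entry one, and then clear the others. So Lemma \ref{lem:lift} applies.

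The ring $H^\infty$ has stable rank one by Treil's theorem \cite{Tre}, and so do its quotients. The rational ring is a principal ideal domain \cite{Vid}, so $\R/d\R$ is Artinian and has stable rank one. Finally, each column of a robust regulator contains an unstable element.
\end{proof}

In particular, $P_n$ has a robust regulator over $H^\infty$ whose off-diagonal elements are all stable. By Theorem \ref{thm:main}, no such regulator is a finite-delay controller.

The last theorem concerns the literal reading of the description in \cite{L17}, in which every element would satisfy the scalar internal model condition $\theta\in\R+c_{ij}\R$ of \cite{LQ}. No stable square plant with $n\geq2$ forces this, over any integral domain.

\begin{theorem}\label{thm:literal}
If a stable square plant has a robust regulator, then it has one such that $\theta\notin\R+c_{ij}\R$ for all $i\neq j$ and all unstable elements $\theta$ of $\Theta$.
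\end{theorem}

\begin{proof}
Let $d$ be admissible. It is not a unit, because $\Theta$ is unstable. In particular $d\neq1$ and $P\inv=(1-d)\inv K$. Choose $Q=-K((1+d)I-dK)$. Then
\[
S=d^2I+d(1-d)K,\qquad SP=dT,\qquad T=I+dT_1,
\]
where $T_1=P+(d-2)I$. Since $\det T\equiv1$ modulo $d$, the determinants of $T$ and $S$ are nonzero. So $C=QS\inv$ is a robust regulator. Moreover $C=P\inv-(SP)\inv$, which gives
\[
C+d\inv I=P\inv+T_1T\inv.
\]
Thus $uc_{ij}$ is stable for $i\neq j$, where $u=(1-d)\det T\equiv1$ modulo $d$. If $\theta\in\R+c_{ij}\R$, then $u\theta$ and $d\theta$ are both stable, and hence so is $\theta$.
\end{proof}

For $P_n$ this means that the internal model can be kept out of the off-diagonal elements of a finite-delay regulator, although these elements remain unstable.

\section{Concluding Remarks}

Stable plants were constructed for which robust regulation by finite-delay controllers requires every element of the controller to be unstable. Among $n\times n$ delay plants with $n\geq2$, such examples exist exactly from delay rank $2n$ onwards, and the worst-case block size was determined for every delay rank. Two questions are left open. For $4\leq\nu<2n$, Theorem \ref{thm:blocks} gives at most $n+r(r-1)$ unstable elements, but we have not determined whether other patterns can always achieve fewer. Also, the proof of Theorem \ref{thm:main} uses the analyticity of the high-frequency limits. It therefore does not cover the convolution algebras of Callier and Desoer, which allow infinitely many delays.

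\begin{thebibliography}{99}

\bibitem{Bor} A. Borel. Sur la cohomologie des espaces fibr\'es principaux et des espaces homog\`enes de groupes de Lie compacts. \emph{Ann. of Math.} 57, 1953.

\bibitem{Bott} R. Bott. The space of loops on a Lie group. \emph{Michigan Math. J.} 5, 1958.

\bibitem{BT} R. Bott and L. W. Tu. \emph{Differential Forms in Algebraic Topology}. Springer, 1982.

\bibitem{BRS} A. Brudnyi, L. Rodman and I. M. Spitkovsky. Non-denseness of factorable matrix functions. arXiv:1103.0336, 2011.

\bibitem{Chi} E. M. Chirka. \emph{Complex Analytic Sets}. Kluwer, 1989.

\bibitem{Dav} E. J. Davison. The robust decentralized control of a general servomechanism problem. \emph{IEEE Trans. Automat. Control} 21, 1976.

\bibitem{FW} B. A. Francis and W. M. Wonham. The internal model principle for linear multivariable regulators. \emph{Appl. Math. Optim.} 2, 1975.

\bibitem{GH} P. Griffiths and J. Harris. \emph{Principles of Algebraic Geometry}. Wiley, 1978.

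\bibitem{HP} T. H\"am\"al\"ainen and S. Pohjolainen. A finite-dimensional robust controller for systems in the CD-algebra. \emph{IEEE Trans. Automat. Control} 45, 2000.

\bibitem{HYON} S. Hara, Y. Yamamoto, T. Omata and M. Nakano. Repetitive control system: a new type servo system for periodic exogenous signals. \emph{IEEE Trans. Automat. Control} 33, 1988.

\bibitem{L17} P. Laakkonen. Robust regulation of MIMO systems: a reformulation of the internal model principle. arXiv:1704.00193, 2017.

\bibitem{L20} P. Laakkonen. A fractional representation approach to the robust regulation problem for MIMO systems. arXiv:2005.11125, 2020.

\bibitem{LP} P. Laakkonen and L. Paunonen. Reduced order internal models in the frequency domain. arXiv:1610.05517, 2016.

\bibitem{LQ} P. Laakkonen and A. Quadrat. A fractional representation approach to the robust regulation problem for SISO systems. arXiv:1703.01803, 2017.

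\bibitem{Lel} P. Lelong. Int\'egration sur un ensemble analytique complexe. \emph{Bull. Soc. Math. France} 85, 1957.

\bibitem{MR} R. Mortini and R. Rupp. The Bass and topological stable ranks for algebras of almost periodic functions on the real line. arXiv:1402.4825, 2014.

\bibitem{Nica} B. Nica. Homotopical stable ranks for Banach algebras. arXiv:0911.2945, 2009.

\bibitem{Qua} A. Quadrat. On a general structure of the stabilizing controllers based on stable range. \emph{SIAM J. Control Optim.} 42, 2004.

\bibitem{Tre} S. Treil. The stable rank of the algebra $H^\infty$ equals 1. \emph{J. Funct. Anal.} 109, 1992.

\bibitem{Vas} L. N. Vaserstein. Stable rank of rings and dimensionality of topological spaces. \emph{Funct. Anal. Appl.} 5, 1971.

\bibitem{Vid} M. Vidyasagar. \emph{Control System Synthesis: A Factorization Approach}. MIT Press, 1985.

\end{thebibliography}

\end{document}
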